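# The Least Error and the Price of Adaptation for the Standard Tikhonov Method in Severely Ill-Posed Problems with a Perturbed Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear equations in Hilbert spaces under a $K$-fold logarithmic source condition of order $p$ and radius $\rho$. The operator and the right-hand side have known error levels $h>0$ and $\delta\ge0$, and the worst case is taken over operators as well as solutions and perturbations. For fixed $p,\rho,K$ we determine the least worst-case error up to a factor $1+O(h+\delta)$ and show that the standard Tikhonov method attains it to this precision. We then give a balancing equation for the regularization parameter which uses none of $p,\rho,K$. As $h+\delta\to0$, its error equals the least error times $1+(P+o(1))\nu$, where $\nu\to0$ and $P\in[0,\ln2]$ are explicit. No method which is equally accurate for some larger $p$ can have a smaller coefficient $P$.

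**Keywords:** severely ill-posed problems, Tikhonov method, perturbed operator, optimal recovery, adaptation.

**AMS Subject Classification:** 47A52; 65J20; 65R30.

## 1 Statement of Problem

Let $X,Y$ be real, separable, infinite-dimensional Hilbert spaces. We seek the solution $x_0$ of $Ax=y$, where $A:X\to Y$ is linear, compact and injective. We are given a compact linear operator $A_h$, an element $y_\delta$ and numbers $h>0$, $\delta\ge0$ with
$$\|A-A_h\|\le h,\qquad \|Ax_0-y_\delta\|\le\delta. \tag{1.1}$$
Write $\ln_k$ for the $k$-fold logarithm and define $m$ by $\ln_K(1/m)=1$. As in the paper of Solodky and Myleiko [11], we assume that
$$\|A\|^2\le m,\qquad x_0\in M^K_{p,\rho}(A):=\{\varphi(A^*A)v:\ \|v\|\le\rho\}, \tag{1.2}$$
where $\varphi(\lambda)=\varphi_p(\lambda)=(\ln_K(1/\lambda))^{-p}$, $p,\rho>0$ and $K\in\mathbb N$.

A *method* is any mapping $R:(A_h,y_\delta)\mapsto X$, which may depend on $h$ and $\delta$. Its worst-case error and the least such error are
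$$\mathcal E_p(R)=\sup\|x_0-R(A_h,y_\delta)\|,\qquad \mathcal E_p^*=\inf_R\mathcal E_p(R).$$
The supremum runs over all quadruples $(A,x_0,A_h,y_\delta)$ satisfying (1.1) and (1.2). Thus our upper bounds hold for each operator, while the lower bounds concern the whole class. The lower bounds use only operators with exponentially decaying singular values.

We recall the history of the question. For an exactly known operator, the least error and optimal methods were found by Melkman and Micchelli [9], Vainikko [16] and Tautenhahn [14]. For logarithmic smoothness see Mair [7] and Hohage [3]. Order-optimal a posteriori rules under general source conditions are given in [8, 10]. For perturbed operators, convergence rates were obtained in [3, 4, 6, 15]. Optimal methods for such operators were studied by Tanana [12] and by Tanana and Bredikhina [13]. As far as we know, the exact estimates in that line of work do not cover arbitrary perturbations (1.1) together with a source set depending on the unknown operator.

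The main theorem of [11] states that the Tikhonov method with the balancing principle, for known $\rho,K$ and unknown $p$, has error at most
$$\tilde C_p\Big(\ln_K\frac1{h+\delta}\Big)^{-p}. \tag{1.3}$$
Even with the best constant, such a bound cannot distinguish the role of $h$ from that of $\delta$. It is also asymptotically unchanged when both are multiplied by a fixed number. We determine the error on the finer scale where these effects appear. Put
$$\eta=h+\delta,\qquad L_k=\ln_k(\eta^{-2}),\qquad \omega=\rho L_K^{-p},\qquad \nu=\frac{2p}{L_1\cdots L_K},$$
$$\Lambda_1(E,r)=h^2+\frac{(\delta+hr)^2}{E^2},\qquad \Lambda_2(E,r)=\frac{4(\delta+hr)^2}{E^2},$$
$$S_j=\max_{t\ge0}e^{-t^2}\Lambda_j(\omega,\rho\sqrt\nu\,t),\qquad S=\max\{S_1,S_2\},\qquad P=\frac12\ln\frac S{S_1}. \tag{1.4}$$
Since $\Lambda_2\le4\Lambda_1$, we have $0\le P\le\ln2$. All asymptotic notation refers to $\eta\to0$ with $p,\rho,K$ fixed and with no relation imposed between $h$ and $\delta$. The letter $C$ denotes positive constants independent of $h,\delta$ and the quadruple. We prove the following.

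1. The least error is $\mathcal E_p^*=\Omega(1+O(\eta))$, where $\Omega$ is the root of the scalar equation (3.8), and $\Omega=\rho\varphi(S_1)(1+o(\nu))$. When $p,\rho,K$ are known, the standard Tikhonov method has error $\Omega(1+O(\eta))$ (Theorem 1).
2. The Tikhonov method $R_+$ with the rule of Section 4, which uses none of $p,\rho,K$, satisfies $\mathcal E_p(R_+)=\mathcal E_p^*\,(1+(P+o(1))\nu)$ (Theorems 2 and 3).
3. The coefficient $P$ cannot be reduced by any method which is as accurate as $R_+$ for one larger value of $p$ (Theorem 3).

In particular, $\tilde C_p$ in (1.3) is replaced by $2^{-p}\rho+o(1)$ for $K=1$ and by $\rho+o(1)$ for $K\ge2$. These constants are the best possible.

## 2 The Tikhonov Method and Its Finite-Dimensional Analogue

For $\alpha>0$, the minimizer of $\|A_hx-y_\delta\|^2+\alpha\|x\|^2$ is
$$u=x_\alpha^{h,\delta}=(\alpha I+A_h^*A_h)^{-1}A_h^*y_\delta .$$
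We denote its error by $\xi=x_0-u$ and its residual by $w=y_\delta-A_hu$. The quantities
$$r=\|u\|,\qquad W=\|w\|,\qquad q=\delta+hr,\qquad d=W-q$$
are computable. The analysis also uses
$$E=\|\xi\|,\qquad H=hE,\qquad a=\|A\xi\|,\qquad D=a^2+W^2-q^2-2HW. \tag{2.1}$$

In computations, $A_h$ is replaced by an operator $A_{h,n}$ of rank $n$ with $\|A_h-A_{h,n}\|\le\varepsilon$. This is again the setting (1.1), with $h+\varepsilon$ in place of $h$. We therefore work with $A_h$ and return to $\varepsilon$ in Remark 2.

## 3 Auxiliary Statements

Let $\theta=1-\eta$ and $\psi=\varphi^2$. Extend $\psi$ by $\psi(0)=0$ and $\psi=1$ on $[m,\infty)$. For $0<\lambda<m$ put
$$\mu(\lambda)=\frac{\lambda\psi'(\lambda)}{\psi(\lambda)}=\frac{2p}{\ln_1(1/\lambda)\cdots\ln_K(1/\lambda)}.$$
Call a positive quantity $\lambda$ *moderate* if $\ln(\lambda/\eta^2)=O(L_2)$. Such a $\lambda$ is eventually smaller than $\eta^{3/2}$, and $\mu(\lambda)\sim\nu$. Integrating $\mu(s)/s$ and using $\nu L_2\to0$, we obtain for moderate $\lambda,\lambda'$
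$$\ln\frac{\psi(\lambda)}{\psi(\lambda')}=(1+o(1))\,\nu\ln\frac\lambda{\lambda'},\qquad \rho\varphi(\lambda)\sim\omega. \tag{3.1}$$

The maxima in (1.4) are attained in $[0,1]$, because $\Lambda_j(\omega,\rho\sqrt\nu t)/t^2$ is nonincreasing and $t^2e^{-t^2}$ decreases for $t\ge1$. Hence
$$S_1\asymp h^2+\frac{\delta^2+\nu h^2}{\omega^2},\qquad S_2\asymp\frac{\delta^2+\nu h^2}{\omega^2}. \tag{3.2}$$
Both are moderate, since $\ln\nu$ and $\ln\omega$ are $O(L_2)$.

The first lemma refines the concavity argument of [7, 14]. It retains the part of the radius $\rho$ which is used up by $u$.

**Lemma 1.** *Let (1.2) hold and let $\eta\le\eta_0(p,K)$. For every decomposition $x_0=u+\xi$ and every $0<\lambda\le\eta^{3/2}$,*
$$\|\xi\|^2+2(u,\xi)\le\psi(\lambda)\big(\rho^2-\theta\|u\|^2\big)+\frac{\mu(\lambda)}\lambda\big(\|A\xi\|^2-\lambda\|\xi\|^2\big). \tag{3.3}$$

*Proof.* Let $g=\psi/(1-\theta\psi)$. Then $g'=\psi'/(1-\theta\psi)^2$ and
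$$\frac{sg''(s)}{g'(s)}=-1+\frac{s\mu'(s)}{\mu(s)}+\mu(s)\frac{1+\theta\psi(s)}{1-\theta\psi(s)}\to-1\qquad(s\to0),$$
uniformly in $\theta\in[0,1]$. So $g$ is concave on an interval $[0,s_0]$ independent of $\eta$.

For small $\eta$, the tangent to $g$ at $\lambda$ majorizes $g$ on $[0,s_0]$. On $[s_0,m]$ this tangent is at least
$$g'(\lambda)s_0/2\ge\psi'(\eta^{3/2})s_0/2\ge1/\eta\ge g.$$
Thus it majorizes $g$ on the whole spectrum of $A^*A$, and
$$(g(A^*A)\xi,\xi)\le g(\lambda)\|\xi\|^2+g'(\lambda)\big(\|A\xi\|^2-\lambda\|\xi\|^2\big).$$

Write $x_0=g(A^*A)^{1/2}\tilde v$ with $\tilde v=(I-\theta\psi(A^*A))^{1/2}v$. Then $\|\tilde v\|^2\le\rho^2-\theta\|x_0\|^2$ and
$$2(x_0,\xi)\le g(\lambda)\|\tilde v\|^2+(g(A^*A)\xi,\xi)/g(\lambda).$$
The left side $Z$ of (3.3) equals both $2(x_0,\xi)-\|\xi\|^2$ and $\|x_0\|^2-\|u\|^2$. Therefore
$$(1+\theta g(\lambda))Z\le g(\lambda)\big(\rho^2-\theta\|u\|^2\big)+\frac{g'(\lambda)}{g(\lambda)}\big(\|A\xi\|^2-\lambda\|\xi\|^2\big).$$
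Multiplication by $1-\theta\psi(\lambda)$ gives (3.3). □

**Lemma 2.** *Let (1.1) and (1.2) hold. For every $\alpha>0$, in the notation of Section 2,*
$$|a-W|\le q,\qquad 2\alpha(u,\xi)\ge D\ge a^2-q^2-H^2,\qquad r^2\le\rho^2+\frac{(\delta+h\rho)^2}\alpha. \tag{3.4}$$
*If $d\ge0$, then also*
$$D\ge2W(d-H),\qquad r\le\|x_0\|\le\rho. \tag{3.5}$$

*Proof.* The vector $A\xi-w=Ax_0-y_\delta+(A_h-A)u$ has norm at most $q$. Hence $|a-W|\le q$ and $2(w,A\xi)\ge a^2+W^2-q^2$. Since $\alpha u=A_h^*w$,
$$2\alpha(u,\xi)=2(w,A_h\xi)\ge2(w,A\xi)-2HW\ge D=a^2-q^2-H^2+(W-H)^2.$$
Comparison of the Tikhonov functional at $u$ and at $x_0$ gives
$$W^2+\alpha r^2\le(\delta+h\|x_0\|)^2+\alpha\|x_0\|^2.$$
As $\|x_0\|\le\rho$, this completes (3.4). If $W\ge\delta+hr$, the same comparison forces $r\le\|x_0\|$. In that case $a\ge W-q\ge0$, which yields the bound for $D$ in (3.5). □

**Lemma 3.** *If $E\sim\omega$ and $\vartheta\in\{1,\theta\}$, then for $j=1,2$*
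$$\max_{0\le r\le\rho}(\rho^2-\vartheta r^2)\,\psi(\Lambda_j(E,r))=\rho^2\psi(S_j)(1+o(\nu)). \tag{3.6}$$

*Proof.* Put $r=\rho\sqrt\nu\,t$. Uniformly in $t$,
$$\Lambda_j(E,r)/S_j\le\min\{e^{t^2+o(1)},\,C(1+t^2)\}.$$
Moreover $\Lambda_j(E,r)\le C\eta^2/\omega^2$, so $\Lambda_j(E,r)$ is moderate whenever it exceeds $S_j$. By (3.1), the expression under the maximum is at most
$$\rho^2\psi(S_j)\exp\Big(\nu\big[(1+o(1))\min\{t^2+o(1),\ln(C(1+t^2))\}-\vartheta t^2\big]\Big).$$
The square bracket is negative for $t$ beyond a fixed bound, and is at most $o(1)$ for bounded $t$. This proves the upper estimate. For the lower estimate, take the maximizer $t\le1$ in (1.4) and apply (3.1). □

The next lemma supplies both of our lower bounds.

**Lemma 4.** *Fix $p_+,p_->0$. Let $\sigma\ge0$, $\tau\in\{0,h\}$ and $0\le r\le\rho$, and suppose that $\lambda=\sigma^2+\tau^2$ is moderate. Put $E_\pm=\sqrt{\rho^2-r^2}\,\varphi_{p_\pm}(\lambda)$ and assume that*
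$$\sigma(E_++E_-)\le2(\delta+hr),\qquad \tau(E_+-E_-)=0.$$
*Then for small $\eta$ every method $R$ satisfies*
$$\mathcal E_{p_+}(R)+\mathcal E_{p_-}(R)\ge\theta(E_++E_-). \tag{3.7}$$

*Proof.* Take an orthonormal basis $(n_l)_{l\ge1}$ of $X$ and an orthonormal system $(f_l)_{l\ge0}$ in $Y$. With $\beta=\sqrt{m-\lambda-h^2}$ define
$$A_hn_1=\sigma f_1,\qquad A_hn_2=\beta f_2,\qquad A_\pm n_1=\sigma f_1\pm\tau f_0,\qquad A_\pm n_2=\beta f_2\mp hf_1.$$
For $l\ge3$ let all three operators map $n_l$ to $\eta e^{-l}f_l$. Then $\|A_\pm-A_h\|=h$.

On the span of $n_1,n_2$, the operator $A_\pm^*A_\pm$ has the matrix
$$\begin{pmatrix}\lambda&\mp h\sigma\\ \mp h\sigma&m-\lambda\end{pmatrix}.$$
Its eigenvalues are $\lambda_1=\lambda-O(h^2\sigma^2)=\lambda(1-O(h^2))$ and $m-\lambda_1$. Its unit eigenvectors differ from $n_1,n_2$ by $O(h\sigma)=O(\eta^{3/2})$. In particular, $A_\pm$ is compact and injective, and $\|A_\pm\|^2\le m$.

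Choose $\tilde r\in[0,r]$ with $|\sigma(E_++E_-)-2h\tilde r|\le2\delta$, and put $x_\pm=\pm E_\pm n_1+\tilde rn_2$. The description of the eigenvalues and eigenvectors gives
$$\|\varphi_{p_\pm}(A_\pm^*A_\pm)^{-1}x_\pm\|\le\rho+O\big(\eta^{3/2}/\varphi_{p_\pm}(\lambda)\big)=\rho+o(\eta).$$
Hence $\theta x_\pm\in M^K_{p_\pm,\rho}(A_\pm)$. Furthermore,
$$A_+x_+-A_-x_-=\big(\sigma(E_++E_-)-2h\tilde r\big)f_1+\tau(E_+-E_-)f_0$$
has norm at most $2\delta$. So $A_h$ and $y_\delta=\theta(A_+x_++A_-x_-)/2$ are admissible data for both pairs $(A_\pm,\theta x_\pm)$. The two solutions are at distance $\theta(E_++E_-)$, and (3.7) follows. □

Define $\Omega>0$ by the equation
$$\Omega^2=F(\Omega),\qquad F(E)=\max_{0\le r\le\rho}(\rho^2-r^2)\,\psi\Big(h^2+\frac{(\delta+hr)^2}{E^2}\Big). \tag{3.8}$$
The root exists and is unique, since $F$ is positive, bounded, continuous and nonincreasing. Let $r_*$ be a maximizer for $E=\Omega$, and put
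$$\lambda_*=\Lambda_1(\Omega,r_*),\qquad \alpha_*=\lambda_*/\mu(\lambda_*).$$

**Theorem 1.** *Let $R_*$ be the Tikhonov method with $\alpha=\alpha_*$. For small $\eta$,*
$$(1-\eta)\,\Omega\le\mathcal E_p^*\le\mathcal E_p(R_*)\le(1+C\eta)\,\Omega .$$
*Moreover, $\Omega=\rho\varphi(S_1)(1+o(\nu))$.*

*Proof.* Since $F$ is nonincreasing, $\Omega^2$ lies between $E^2$ and $F(E)$ for every $E>0$. Taking $E=\rho\varphi(S_1)$ and using Lemma 3 proves the last assertion.

It follows that $\lambda_*\le C\eta^2/\omega^2$. Also $\psi(\lambda_*)\ge\Omega^2/\rho^2$, so $\lambda_*\ge S_1/2$ by (3.1). Thus $\lambda_*$ is moderate and $\alpha_*\ge\eta^2/C$. The lower bound is now Lemma 4 with $p_\pm=p$, $\tau=h$, $r=r_*$ and $\sigma=(\delta+hr_*)/\Omega$.

For the upper bound, put
$$\psi_*=\psi(\lambda_*),\qquad s_*=r_*^2<\rho^2,\qquad Q(s)=(\delta+h\sqrt s)^2,\qquad G(s)=\frac{Q(s)}{\alpha_*}-\psi_*s.$$
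Fix $s\ge0$. The function $Q$ is concave, so (3.8) implies for small $t\ge0$ that
$$\Omega^2\ge\big(\rho^2-s_*-t(s-s_*)\big)\,\psi\Big(\lambda_*+t\,\frac{Q(s)-Q(s_*)}{\Omega^2}\Big).$$
Equality holds at $t=0$, and there the derivative of the right side is $G(s)-G(s_*)$. Hence $G(s)\le G(s_*)$ for all $s\ge0$.

Apply (3.3) with $\lambda=\lambda_*$ and (3.4) with $\alpha=\alpha_*$. The terms containing $a^2$ cancel. With $\gamma=1+(\lambda_*-h^2)/\alpha_*\ge1$ we obtain
$$\gamma E^2\le\psi_*\rho^2+G(r^2)+\eta\psi_*r^2\le\psi_*\rho^2+G(s_*)+\eta\psi_*r^2=\gamma\Omega^2+\eta\psi_*r^2.$$
Finally, $r\le C$ by (3.4) and $\psi_*\le C\Omega^2$ by (3.1). □

## 4 The Balancing Equation

We first motivate the rule. The inequality $D\ge a^2-q^2-H^2$ is an equality only when $W=hE$. In that case $\Lambda_1(E,r)=h^2(1+q^2/W^2)$ is computable, so Theorem 1 suggests balancing $\alpha\nu$ against this quantity. Two changes are needed. The unknown $\nu$ has to be estimated, and the factor $1+q^2/W^2$ has to be modified when $W$ is close to $q$.

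Let $\eta\le1/4$ and let $N\ge2$ be the largest index with $L_N\ge1$. For $t\ge0$ put
$$z(t)=\ln\Big(e+\frac1{t+\eta}\Big),\qquad \hat\nu(t)=\frac{2z(t)}{L_1L_2}\prod_{k=2}^{N-1}\min\Big\{1,\ \frac1{L_{k+1}}+\frac{z(t)^2}{L_k}\Big\}.$$
For fixed $\eta$, the function $\hat\nu$ is continuous, nonincreasing and bounded away from zero. For $W>q\ge0$ put
$$c=c(W,q)=\begin{cases}1+q^2/W^2,& W\ge\sqrt3\,q,\\[1mm] \max\Big\{\dfrac43,\dfrac q{8(W-q)}\Big\},& q<W<\sqrt3\,q.\end{cases}$$
This function is continuous. With $d=W-q$ we have $c\ge1$ and $8dc\ge q$, so
$$\frac W{9d}\le c\le\max\Big\{\frac43,\frac q{8d}\Big\}. \tag{4.1}$$

**The method $R_+$.** If $\|y_\delta\|\le\delta$, take $u=0$. Otherwise take $u=x_\alpha^{h,\delta}$, where $\alpha>0$ is any solution of
$$\alpha\,\hat\nu\Big(\frac{W-q}h\Big)=h^2c(W,q),\qquad W>q. \tag{4.2}$$

Only $A_h,y_\delta,h,\delta$ enter this rule. The comparison of $W$ with $\delta+h\|u\|$ comes from the generalized discrepancy principle of Goncharskii, Leonov and Yagola [2], which would require $W=q$.

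To see that (4.2) has a solution, let $\Phi(\alpha)=\alpha\hat\nu(d/h)/c$ if $d>0$, and $\Phi(\alpha)=0$ otherwise. Since $y_\delta\ne0$, we have $W>0$, and $\Phi$ is continuous by (4.1). As $\alpha\to0$, $\Phi(\alpha)\le\alpha\hat\nu(0)\to0$. As $\alpha\to\infty$, $W\to\|y_\delta\|$ and $q\to\delta<\|y_\delta\|$, so $\Phi(\alpha)\to\infty$. Hence $\Phi$ takes the value $h^2$.

**Lemma 5.** *If $t\asymp\omega$, then $\hat\nu(t)\sim\nu$. Moreover, for small $\eta$,*
$$\hat\nu(t)\le C\nu\sqrt{\omega/t}\quad(0<t\le\omega),\qquad \hat\nu(t)\ge C^{-1}\nu\sqrt{\omega/t}\quad(t\ge\omega).$$

*Proof.* For small $\eta$ we have $N\ge K+1$. If $t\asymp\omega$, then $z(t)\sim pL_{K+1}$. For $2\le k\le K$ we have $z^2/L_k=o(1/L_{k+1})$, so the $k$-th factor is asymptotic to $1/L_{k+1}$. The factors with $k>K$ equal $1$. This proves the first assertion.

For arbitrary $t>0$ put $z=z(t)$, $z_0=z(\omega)$ and $\ell=1+|\ln(t/\omega)|$. Since $|tz'(t)|\le1$ and $z,z_0\ge1$, we have $\ell^{-1}\le z/z_0\le\ell$. Between $\omega$ and $t$, each factor with $k\le K$ therefore changes by a ratio in $[\ell^{-2},\ell^2]$.

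Let $\Pi\le1$ be the product of the factors with $k>K$. If $z^2\ge L_{K+1}$, then $\Pi=1$. Otherwise $\ell^2\ge z_0^2/z^2\ge L_{K+1}/C$. Downward induction with $s^2\le e^s$ for $s\ge0$ shows that $L_{k+1}\cdots L_N\le L_k$. Hence $\Pi\ge1/L_{K+1}\ge\ell^{-2}/C$. Altogether,
$$C^{-1}\ell^{-2K-1}\le\hat\nu(t)/\nu\le C\ell^{2K+1},$$
and both inequalities follow. □

**Lemma 6.** *Let $W>q\ge0$, $H>0$ and $0<a\le W+q$. Let $D$ be as in (2.1) and put $T^2=\max\{4q^2,q^2+H^2\}$. Then*
$$c(W,q)\,H^2\ln(a^2/T^2)\le D. \tag{4.3}$$

*Proof.* For $b>0$, the inequality $\ln s\le s-1$ with $s=a^2/(bH^2)$ gives
$$\ln\frac{a^2}{T^2}-\frac D{bH^2}\le J(b,W):=\ln\frac{bH^2}{T^2}-1+\frac{q^2+H^2-(W-H)^2}{bH^2}.$$

1) Let $W\ge\sqrt3q$. Put $k=q^2/W^2\le1/3$ and $s=W/H$. Using $T^2\ge H^2(1+ks^2)$ and the same inequality for the logarithm, we get
$$J(c,W)\le\frac{k(1-s^2)}{1+ks^2}+\frac{k(s^2-1)-(s-1)^2}{1+k}=\frac{(s-1)^2}{1+k}\Big[\frac{k^2(s+1)^2}{1+ks^2}-1\Big].$$
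This is nonpositive, since $k^2(s+1)^2\le2k^2+2k^2s^2\le1+ks^2$.

In the remaining cases we may assume, by homogeneity, that $q=1$ and $W=1+d<\sqrt3$. The computation in case 1 shows that
$$J(4/3,W)\le J(4/3,\sqrt3)\le0\qquad\text{for }H\ge\sqrt3. \tag{4.4}$$

2) Let $a\le T$. The logarithm in (4.3) is nonpositive, so it suffices to find $b\le c$ with $J(b,W)\le0$. By (4.4) we may assume $H<\sqrt3$, and then $T=2$.

If $H\ge1$, then
$$J(4/3,W)\le\ln\frac{H^2}3-\frac14+\frac3{4H^2}\le0,$$
because this bound increases on $[1,\sqrt3]$ and vanishes at $\sqrt3$.

If $H<1$, the numerator of the last fraction in $J$ is at most $2H-2d(1-H)$. When $cH\ge1$, we get $J(1/H,W)\le\ln(H/4)+1<0$. When $cH<1$, put $s=1/(cH)>1$. From $c\ge4/3$ and $d\ge1/(8c)$ we obtain
$$J(c,W)\le f(s):=\ln\frac3{16}-1-2\ln s+\frac{35}{16}s-\frac{s^2}4.$$
Here $f(1)<-0.7$. The derivative $f'(s)=\frac3{16}-\frac{(s-2)^2}{2s}$ is at most $\frac3{16}$ and is negative for $s\ge4$. So $f(s)<-0.7+\frac9{16}<0$.

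3) Let $a>T$. If $H<\sqrt3$, raising $H$ to $\sqrt3$ preserves $T$, increases the left side of (4.3) and decreases $D$. So we may assume $H\ge\sqrt3$. Then $T^2=1+H^2$ and $D=a^2-T^2+(H-W)^2$.

If $c=4/3$, apply (4.4). If $c=1/(8d)>4/3$, note that
$$H^2\ln(a^2/T^2)\le a^2-T^2\le d(4+d).$$
Then (4.3) follows from
$$(c-1)(a^2-T^2)\le\Big(\frac18-d\Big)(4+d)\le\frac12-3d\le(\sqrt3-1-d)^2\le(H-W)^2.\qquad\square$$

## 5 The Main Results

**Theorem 2.** *For every $p,\rho>0$ and $K\in\mathbb N$, and for any choice of the root in (4.2),*
$$\mathcal E_p(R_+)\le\rho\varphi(S)(1+o(\nu))\qquad\text{as }h+\delta\to0.$$

*Proof.* Put $E_0=\rho\varphi(S)\sim\omega$. Take any sequence of noise levels with $\eta\to0$, and admissible quadruples for which $E\ge E_0$. It suffices to prove that $E^2\le E_0^2(1+o(\nu))$ along a subsequence.

By (3.5), $r\le\rho$ and $E\le2\rho$. These bounds also hold when $u=0$. Let $\Lambda=\max\{\Lambda_1,\Lambda_2\}$ and let $T$ be as in Lemma 6. Then $\Lambda(E,r)=T^2/E^2$ is moderate.

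We begin with a reduction. Suppose that bounded sequences $b,b'$ satisfy
$$a^2\le e^bT^2,\qquad 2(u,\xi)\ge b'\nu E^2. \tag{5.1}$$
Apply Lemma 1 with $\lambda=e^b\Lambda(E,r)$. The last term of (3.3) is nonpositive. By (3.1) and $E\ge E_0$,
$$(1+b'\nu)E^2\le e^{(b+o(1))\nu}(\rho^2-\theta r^2)\,\psi(\Lambda(E_0,r)).$$
Lemma 3 now gives
$$E^2\le E_0^2\big(1+(b-b'+o(1))\nu\big). \tag{5.2}$$
So it is enough to establish (5.1) with $b-b'\to0$.

If $\|y_\delta\|\le\delta$ along a subsequence, then $u=0$ and $a\le2\delta\le T$, and we take $b=b'=0$.

Otherwise put $s=d/H$ and $\kappa=\hat\nu(d/h)/\nu$. From Lemma 2, (4.1) and (4.2),
$$2(u,\xi)\ge\kappa\nu E^2\frac D{cH^2},\qquad \frac D{cH^2}\ge-18s,\qquad a\le2q+d\le(1+s)T. \tag{5.3}$$
Also $d/h=sE\ge s\omega/2$, so $\kappa\le\hat\nu(s\omega/2)/\nu$. After passing to a subsequence, one of four cases occurs.

a) $s\to0$. Lemma 5 gives $\kappa\le Cs^{-1/2}$. Then (5.1) holds with $b=2s$ and $b'=-18\kappa s$, and both tend to zero.

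b) $s$ has a finite positive limit. Then $\kappa$ is bounded, and (5.2) with $b=2s$, $b'=-18\kappa s$ shows that $E\sim\omega$. Hence $d/h\asymp\omega$, and $\kappa\to1$ by Lemma 5. Now take
$$b=\min\{2s,\ D/(cH^2)\},\qquad b'=\kappa b.$$
These sequences are bounded, they satisfy (5.1) by (5.3) and Lemma 6, and $b-b'\to0$.

c) $s\to\infty$ and $q/d\to\infty$. By (3.5), $D\ge0$. Also $a\le T(1+d/(2q))$. We take $b=d/q$ and $b'=0$.

d) $s\to\infty$ and $q=O(d)$. We show that this case is impossible. Here $c=O(1)$, $a=O(d)$, and eventually $D\ge2W(d-H)\ge d^2$. Put $\zeta=d/(h\omega)$, which tends to infinity. By (5.3) and Lemma 5,
$$2(u,\xi)\ge\frac{\kappa\nu d^2}{ch^2}\ge C^{-1}\nu\omega^2\zeta^{3/2}.$$
Since $2(u,\xi)\le\|x_0\|^2\le\rho^2$, it follows that $\ln\zeta=O(L_2)$. Next, $S\ge h^2$ gives $a^2/E^2\le C\zeta^2S$, and this upper bound is moderate. Use it as $\lambda$ in Lemma 1. By (3.1),
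$$E^2+C^{-1}\nu\omega^2\zeta^{3/2}\le\rho^2\psi(C\zeta^2S)=E_0^2+O(\nu\omega^2\ln\zeta).$$
This contradicts $E\ge E_0$. □

We next show that $S$ cannot be lowered. Testing one method on two smoothness classes at once is a device from statistical adaptation theory, due to Lepskii [5] and Brown and Low [1].

**Theorem 3.** *Fix $\rho,K$ and $p'>p>0$, and let $\nu,\omega,S$ refer to $p$. If a method $R$ satisfies*
$$\mathcal E_{p'}(R)\le\mathcal E_{p'}^*+o(\nu\omega), \tag{5.4}$$
*then $\mathcal E_p(R)\ge\rho\varphi(S)(1-o(\nu))$. The method $R_+$ satisfies (5.4), and consequently*
$$\mathcal E_p(R_+)=\rho\varphi(S)(1+o(\nu))=\mathcal E_p^*\big(1+(P+o(1))\nu\big). \tag{5.5}$$

*Proof.* Primes mark the quantities belonging to $p'$. Thus $\nu'=\nu p'/p$ and $\omega'=o(\omega)$.

For noise levels with $S=S_1$, the lower bound follows from Theorem 1. So suppose that $S=S_2>S_1$. Let $t\le1$ be a maximizer for $S_2$, fix $\epsilon>0$, and put
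$$r=\rho\sqrt\nu\,t,\qquad \tau=0,\qquad \sigma=e^{-\epsilon/2}\,\frac{2(\delta+hr)}\omega .$$
Then $\lambda=\sigma^2=e^{t^2-\epsilon}S$ is moderate. Take $p_+=p$ and $p_-=p'$ in Lemma 4. By (3.1),
$$E_+=\rho\varphi_p(S)\big(1-(\epsilon/2+o(1))\nu\big),\qquad E_-=\rho\varphi_{p'}(S)(1+O(\nu)).$$
Since $E_++E_-\sim\omega$, the hypotheses of Lemma 4 hold for small $\eta$.

By (3.2), $S_1'\le C(\omega/\omega')^2S$. Theorem 1 for $p'$ and (3.1) then give
$$\mathcal E_{p'}^*\le E_-+O\big(\nu\omega'\ln(\omega/\omega')\big)=E_-+o(\nu\omega).$$
Combining this with (3.7), (5.4) and $\eta=o(\nu)$, we find $\mathcal E_p(R)\ge E_+-o(\nu\omega)$. Since $\epsilon$ is arbitrary, the lower bound follows.

Finally, $S'\le4S_1'$. Theorems 1 and 2 for $p'$ therefore give $\mathcal E_{p'}(R_+)\le\mathcal E_{p'}^*+O(\nu\omega')$, which implies (5.4). The lower bound and Theorem 2 give the first equality in (5.5). The second follows from Theorem 1 and (3.1). □

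The price of adaptation $P$ has two different regimes.

**Corollary 1.** *(i) If $K\ge2$, or if $K=1$ and $p<1/2$, then*
$$S_1\sim h^2+\frac{\delta^2}{\omega^2},\qquad P=\frac12\ln\max\Big\{1,\frac{4\delta^2}{\delta^2+h^2\omega^2}\Big\}+o(1).$$
*If in addition $\sqrt3\,\delta\le h\omega$, then $\mathcal E_p(R_+)=\mathcal E_p^*(1+o(\nu))$.*

*(ii) If $K=1$ and $p>1/2$, then $P\to\ln2$ for any relation between $h$ and $\delta$. For $\delta=0$ one has $S_1\sim(2p/e)\,h^2L_1^{2p-1}$.*

*(iii) If $K=1$, $p=1/2$ and $\delta=0$, then $S_1=h^2$ and $P=\ln2-\frac12$.*

*Proof.* Put $\chi=\rho^2\nu/\omega^2=2pL_K^{2p}/(L_1\cdots L_K)$. Then
$$(\delta+h\rho\sqrt\nu\,t)/\omega=\delta/\omega+h\sqrt\chi\,t,$$
and only $t\le1$ matters in (1.4).

In case (i), $\chi\to0$. Hence $\sqrt{S_1}=\sqrt{h^2+\delta^2/\omega^2}+o(h)$ and $\sqrt{S_2}=2\delta/\omega+o(h)$.

In case (ii), $\chi\to\infty$. We have $S_2/4\le S_1\le S_2/4+h^2$ and $S_2\ge4h^2\chi/e$, with equality in the last bound when $\delta=0$.

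In case (iii), $\chi=1$. Then $S_1=h^2\max_te^{-t^2}(1+t^2)=h^2$ and $S_2=4h^2/e$. □

*Remark 1.* Since $\rho\varphi(S)\sim\omega$, formula (5.5) gives
$$\mathcal E_p(R_+)\sim\mathcal E_p^*\sim\rho\Big(\ln_K\frac1{(h+\delta)^2}\Big)^{-p},$$
which yields the constants stated in Section 1. The estimate in [11] contains a factor larger than $6C_1$, where $C_1=1$ for $p\le1$ and $C_1=e(p/e)^p$ for $p>1$. The rule used there also requires $\rho$ and $K$.

*Remark 2.* Suppose that $R_+$ is applied to $A_{h,n}$ with the level $h+\varepsilon$. If $\varepsilon=O(\eta)$, as in [11], the error is still at most $(1+o(1))\omega$. If $\varepsilon=o(\eta)$, the bound of Theorem 2 is unchanged. Indeed, $\omega$ and $\nu$ change by factors $1+o(1)$, while replacing $h$ by $h+\varepsilon$ in $\Lambda_j$ changes $\sqrt{S_j}$ by $O(\varepsilon(1+\sqrt\nu/\omega))$. By (3.2), this is $o(\sqrt{S_1})$.

*Remark 3.* For $K=1$ we have $\nu\omega\asymp L_1^{-p-1}$. So (5.4) holds for every method which is merely order-optimal for some $p'>p+1$. For $K=1$, therefore, no method which is order-optimal for all $p$ has a worst-case error smaller than that of $R_+$ by more than a factor $1+o(\nu)$, for any $p$.

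## References

[1] L.D. Brown and M.G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**:2524–2535, 1996.

[2] A.V. Goncharskii, A.S. Leonov and A.G. Yagola. A generalized discrepancy principle. *USSR Comput. Math. Math. Phys.*, **13**(2):25–37, 1973.

[3] T. Hohage. Regularization of exponentially ill-posed problems. *Numer. Funct. Anal. Optim.*, **21**:439–464, 2000.

[4] T. Hohage and F. Werner. Error estimates for variational regularization of inverse problems with general noise models for data and operator. *Electron. Trans. Numer. Anal.*, **57**:127–152, 2022.

[5] O.V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**:454–466, 1990.

[6] S. Lu, S.V. Pereverzev, Y. Shao and U. Tautenhahn. On the generalized discrepancy principle for Tikhonov regularization in Hilbert scales. RICAM Report 2009-19, 2009.

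[7] B.A. Mair. Tikhonov regularization for finitely and infinitely smoothing operators. *SIAM J. Math. Anal.*, **25**:135–147, 1994.

[8] P. Mathé and S.V. Pereverzev. Geometry of linear ill-posed problems in variable Hilbert scales. *Inverse Problems*, **19**:789–803, 2003.

[9] A.A. Melkman and C.A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.*, **16**:87–105, 1979.

[10] M.T. Nair, E. Schock and U. Tautenhahn. Morozov's discrepancy principle under general source conditions. *Z. Anal. Anwend.*, **22**:199–214, 2003.

[11] S.G. Solodky and G.L. Myleiko. About regularization of severely ill-posed problems by standard Tikhonov's method with the balancing principle. *Math. Model. Anal.*, **19**(2):199–215, 2014.

[12] V.P. Tanana. On optimal methods for solving ill-posed problems with an approximately specified operator and error estimates for the methods. *USSR Comput. Math. Math. Phys.*, **17**(2):1–9, 1977.

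[13] V.P. Tanana and A.B. Bredikhina. On the optimality of a generalization of M.M. Lavrent'ev's method in the solution of equations with an error in the operator. *Trudy Inst. Mat. Mekh. UrO RAN*, **19**(1):258–263, 2013. (In Russian)

[14] U. Tautenhahn. Optimality for ill-posed problems under general source conditions. *Numer. Funct. Anal. Optim.*, **19**:377–398, 1998.

[15] U. Tautenhahn. Regularization of linear ill-posed problems with noisy right hand side and noisy operator. *J. Inverse Ill-Posed Probl.*, **16**:507–523, 2008.

[16] G. Vainikko. On the optimality of methods for ill-posed problems. *Z. Anal. Anwend.*, **6**(4):351–362, 1987.
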